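\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\vspace*{2mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\val}{\operatorname{val}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\tswap}{\mathsf{swap}}
\newcommand{\tin}{\mathsf{in}}
\newcommand{\tout}{\mathsf{out}}
\newcommand{\twit}{\mathsf{wit}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{On the Possible Growth Rates of the Number of Control Nodes\\ of Regular Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
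Fix a Boolean function $\varphi$ with $k$ inputs, all relevant, and consider the $n$-node Boolean networks in which every node is updated by $\varphi$ and has in-degree and out-degree $k$. Let $c_{\varphi}(n)$ be the least number of control nodes with which some such network is controllable. This number is known to be bounded for XOR functions and linear in $n$ for majority functions of odd arity at least three. We ask whether anything in between can occur. Firstly, we show that $c_{\varphi}$ is linear for every unbalanced $\varphi$ and for every monotone $\varphi$ with $k \geq 2$. Secondly, we construct functions $\varphi$ which force any network with few control nodes to be wired, almost everywhere, like a labelled grid. Thirdly, for every rational $\alpha \in (0,1)$, we obtain a function with $c_{\varphi}(n) = \Theta(n^{\alpha})$. These functions are specially designed, and their arity is a large constant depending on $\alpha$. Lastly, we prove that it is undecidable from the truth table of $\varphi$ whether $c_{\varphi}$ is bounded, and also whether it is linear.

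{\bf Keywords:} Boolean Networks, Controllability, Minimum Control Node Set, Rational Exponents, Undecidability
\end{abstract}

\section{Introduction}\label{sec:intro}

A Boolean network (BN) is a collection of binary variables, each of which is repeatedly recomputed from some of the variables. The model goes back to Kauffman's work on gene regulation \cite{Kauffman}. A basic measure of how hard a BN is to steer is the number of nodes at which one must intervene in order to move it between arbitrary states.

Minimizing this number is computationally hard even for conjunctive BNs \cite{Weiss}. Several recent papers therefore bound it in terms of the update rule and the degrees. Sun, Ching and Akutsu \cite{Sun} treated XOR, AND and nested canalyzing rules. Fok, Sun, Akutsu and Ching \cite{FSAC} considered $k$-$k$-$\varphi$-BNs, in which all nodes use one rule $\varphi$ and all degrees equal $k$. They built arbitrarily large controllable networks with $k-1$ control nodes for XOR, and with $k$ control nodes for the threshold function
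\begin{equation}\label{eq:phik}
\varphi_{k}(\bx) = 1 \iff (k-2)x_{1} - x_{2} - \cdots - x_{k} \geq 0 .
\end{equation}
Their constructions for majority functions use a constant fraction of the nodes. Fok, Wong and Ching \cite{FWC} then proved that a constant fraction is necessary for majority functions of odd arity $k \geq 3$. They also expressed the optimal fraction, for any rule, as an extremal problem about surjective maps.

Write $c_{\varphi}(n)$ for the least number of control nodes of a controllable $n$-node $k$-$k$-$\varphi$-BN. In every case known to us in which the order of $c_{\varphi}$ has been determined, it is either bounded or linear. The layered networks of \cite{FSAC,FWC} make a dichotomy plausible. If a finite layer of copies of $\varphi$ computes a bijection, then stacking such layers gives a bounded cost, whereas a layer that loses information must be paid for at each repetition. We have not found the following question in the literature.

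\begin{problem}\label{problem:main}
Is $c_{\varphi}$ either bounded or linear for every rule $\varphi$? Can its order of growth be computed from the truth table of $\varphi$?
\end{problem}

We show that both answers are negative. Our contribution has four parts.

In the first part, we show that controllability with $d$ control nodes forces an exact local independence property on all but $O(d)$ update functions (Lemma \ref{lem:balance}). As a consequence, $c_{\varphi}$ is linear for all unbalanced rules and for all monotone rules with $k \geq 2$ (Theorem \ref{thm:linear}). This extends the linear growth proved in \cite{FWC}, although we make no attempt to match the constant obtained there.

In the second part, we translate constraints on labelled $q$-dimensional grids into a single rule $\varphi$. Every controllable $k$-$k$-$\varphi$-BN contains a grid-like structure which obeys the constraints and whose boundary is paid for by control nodes (Theorem \ref{thm:lower}). Conversely, suitable labelled grids give controllable networks (Theorem \ref{thm:upper}). The rule is obtained from a function of the form (\ref{eq:phik}) by adding inputs and changing a very small fraction of the truth table.

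In the third part, we prove our main result: for every rational $\alpha \in (0,1)$, some rule $\varphi$ satisfies $c_{\varphi}(n) = \Theta(n^{\alpha})$ (Theorem \ref{thm:rational}). The lower bound holds for all wirings and allows unlimited control time. The arity of $\varphi$ is large and depends on $\alpha$, and we do not obtain these growth rates for threshold functions.

In the fourth part, we prove that no decidable set of rules separates the bounded case from the linear case (Theorem \ref{thm:undecidable}). In particular, one cannot decide whether the optimal fraction of control nodes in \cite[Theorem 4.6]{FWC} is zero for a given rule. Table \ref{table:summary} lists these results.

\begin{table}[ht]
\centering
\caption{The results of this paper. Here $d$ is the number of control nodes.}\label{table:summary}
\small
\begin{tabular}{|l|p{8.4cm}|p{3.6cm}|}
\hline
 & Statement & Type \\ \hline
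Theorem \ref{thm:linear} & $c_{\varphi}$ is linear if $\varphi$ is unbalanced, or monotone with $k \geq 2$. & General lower bound \\ \hline
Theorem \ref{thm:lower} & For the rules of Section \ref{sec:rule}, a controllable BN yields an admissibly labelled patch with $O(d)$ boundary sites. & General lower bound \\ \hline
Theorem \ref{thm:upper} & For the same rules, admissibly labelled subsets of tori yield controllable BNs. & Best-case upper bound \\ \hline
Theorem \ref{thm:rational} & For each rational $\alpha \in (0,1)$, some rule has $c_{\varphi}(n) = \Theta(n^{\alpha})$. & Matching bounds \\ \hline
Theorem \ref{thm:undecidable} & No decidable set of rules separates bounded $c_{\varphi}$ from linear $c_{\varphi}$. & Undecidability \\ \hline
\end{tabular}
\end{table}

Several of our tools have earlier sources. Lemma \ref{lem:balance} is an entropy version of the counting argument in \cite[Theorem 5.7]{FWC}, and it parallels the balance property of surjective cellular automata \cite{Hedlund}. Exchanging data only in the presence of rare conserved patterns is the marker method of symbolic dynamics, which also goes back to \cite{Hedlund}. The idea of adding bits modulo $2$ along paths selected by a conserved layer is due to Kari \cite{Kari}, who combined it with tilings to prove that reversibility and surjectivity of two-dimensional cellular automata are undecidable. A cellular automaton comes with its lattice. In our problem the wiring is free, so the rule itself has to enforce the lattice. Counting the defects of finite approximations of an infinite structure is in the spirit of the sofic profile \cite{Cornulier}, but we use no result from that theory.

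Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:arbitrary} concerns arbitrary rules, and Section \ref{sec:grids} contains the construction. Section \ref{sec:growth} answers Problem \ref{problem:main}, and Section \ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

We use the control model of \cite{FSAC}. A BN has nodes $1, \ldots, n$, a state $\bx(t) \in \{0,1\}^{n}$ and an update map $F = (f_{1}, \ldots, f_{n})$. Given a set $U$ of control nodes, it evolves by
\begin{equation}
\bx(t+1) = F(\bx(t)) \oplus \mathbf{u}(t),
\end{equation}
where the control signal $\mathbf{u}(t)$ is any binary vector which vanishes outside $U$. The BN is \emph{controllable} if every state can be driven to every other state in finitely many steps. We write $\bx_{C}$ for the restriction of $\bx$ to a set $C$ of nodes.

\begin{definition}
A \emph{rule} is a function $\varphi : \{0,1\}^{k} \to \{0,1\}$ which depends on each of its $k$ inputs. A BN is a \emph{$k$-$k$-$\varphi$-BN} if every $f_{i}$ is $\varphi$ applied to a list of $k$ distinct nodes, and every node occurs in exactly $k$ of the lists. We call $f_{i}$, together with its list, the \emph{gate} of node $i$.
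\end{definition}

Such BNs exist for all $n \geq k$, since node $i$ may be given the list $i+1, \ldots, i+k$ modulo $n$.

\begin{definition}
For $n \geq k$, let $c_{\varphi}(n)$ be the minimum of $|U|$ over all $n$-node $k$-$k$-$\varphi$-BNs and all sets $U$ which make them controllable. We call $c_{\varphi}$ \emph{linear} if $\inf_{n \geq k} c_{\varphi}(n)/n > 0$.
\end{definition}

Our lower bounds use controllability only through the following fact.

\begin{lemma}[{\cite[Theorem 4.3]{FWC}}]\label{lem:onto}
In a controllable BN, the gates of the nodes outside $U$ attain every combination of outputs.
\end{lemma}

\begin{proof}
Extend the desired outputs to a state, drive the BN there from a different state, and consider the last step.
\end{proof}

\section{Boolean Networks Consisting of an Arbitrary Rule}\label{sec:arbitrary}

In this section, we turn Lemma \ref{lem:onto} into a local condition. Call a set of gates \emph{balanced} if their outputs are independent uniform bits when the state is uniformly random.

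\begin{lemma}\label{lem:balance}
Let $r \geq 1$, and consider a controllable $n$-node $k$-$k$-$\varphi$-BN with $d$ control nodes. There is a set of at least $n - (1 + k^{2}r4^{kr})d$ gates of uncontrolled nodes in which every subset of size at most $r$ is balanced.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:onto}, we can choose one state for each of the $2^{n-d}$ combinations of outputs of the uncontrolled gates. Let $X$ be uniform on the chosen states. Its entropy is $n-d$ bits, and the uncontrolled gates have independent uniform outputs at $X$.

Let $S$ be an unbalanced set of at most $r$ uncontrolled gates, and let $I(S)$ be its set of inputs, so that $|I(S)| \leq kr$. At a uniform state, each combination of outputs of $S$ has a probability which is a multiple of $2^{-kr}$. One of these probabilities differs from $2^{-|S|}$, and hence differs from it by at least $2^{-kr}$. So $X_{I(S)}$ is at total variation distance at least $2^{-kr}$ from the uniform distribution. By Pinsker's inequality \cite{CT}, its entropy is at most $|I(S)| - 4^{-kr}$.

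Take a maximal family of such sets $S$ whose input sets are pairwise disjoint. By subadditivity of entropy, it has at most $4^{kr}d$ members. Discard the gates of the control nodes, and all gates which read an input of a member of the family. At most $d + k \cdot kr \cdot 4^{kr}d$ gates are discarded. By maximality, the remaining gates have the required property.
\end{proof}

A rule is \emph{unbalanced} if it does not take the value $1$ on exactly half of its domain. It is \emph{monotone} if it is non-decreasing in each input.

\begin{theorem}\label{thm:linear}
If a rule $\varphi$ is unbalanced, or is monotone with $k \geq 2$, then $c_{\varphi}$ is linear.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:balance} with $r = 2$. It suffices to show that the resulting set has at most $n/2$ gates. If $\varphi$ is unbalanced, the set is empty. If $\varphi$ is monotone and two gates $f, g$ share an input $x_{j}$, then
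\[
\operatorname{Cov}(f,g) = \mathbb{E}\operatorname{Cov}(f,g \mid x_{j}) + \operatorname{Cov}\big(\mathbb{E}[f \mid x_{j}], \mathbb{E}[g \mid x_{j}]\big) > 0 .
\]
Indeed, the first term is non-negative by Harris's inequality \cite{Harris}, and both conditional expectations increase strictly with $x_{j}$. So the gates in the set have disjoint inputs, and there are at most $n/k$ of them.
\end{proof}

In particular, Theorem \ref{thm:linear} covers the majority functions of even arity and the tie-breaking majority functions of arity at least four studied in \cite{FSAC}.

\section{Boolean Networks Which Simulate Labelled Grids}\label{sec:grids}

Section \ref{sec:patches} introduces a combinatorial problem about labelled grids, and Section \ref{sec:rule} encodes it in a rule. Sections \ref{sec:lower} and \ref{sec:upper} relate the problem to the number of control nodes.

\subsection{Patches and Specifications}\label{sec:patches}

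Fix $q \geq 1$. Let $W = \{-1,0,1\}^{q}$, and let $e_{1}, \ldots, e_{q}$ be the unit vectors.

\begin{definition}
A \emph{patch} is a finite set $V$ of \emph{sites} with a partial map $v \mapsto v+w$ from $V$ to $V$ for each $w \in W$, such that
\begin{enumerate}
\item[(P1)] $v + 0 = v$;
\item[(P2)] if $w, w', w+w' \in W$ and $v+w$ is defined, then $(v+w)+w'$ and $v+(w+w')$ are either both undefined, or both defined and equal.
\end{enumerate}
The \emph{boundary} $\partial V$ consists of the sites at which some of these maps is undefined.
\end{definition}

Taking $w' = -w$ shows that each of the maps is injective. A disjoint union of tori $\mathbb{Z}_{m}^{q}$ is a patch. Any subset of a patch is a patch, with the moves that leave the subset being undefined.

\begin{definition}
A \emph{specification} consists of $q$, a finite non-empty set $\Sigma$ of labels, and a finite directed graph on a set $Q$ of \emph{modes}, with loops allowed. Each mode $s$ carries a move $w_{s} \in W$ and a set $\Sigma_{s} \subseteq \Sigma$.

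The \emph{walk graph} of a labelling $\lambda : V \to \Sigma$ of a patch has as vertices the pairs $(v,s)$ with $\lambda(v) \in \Sigma_{s}$. It has an arc from a vertex $(v,s)$ to a vertex $(v',s')$ when $v' = v + w_{s}$ and $s \to s'$ is an arc. The labelling is \emph{admissible} if its walk graph has no directed cycle, where loops count as cycles.
\end{definition}

Local constraints are a special case. To \emph{forbid a triple} $(\sigma, w, \sigma')$, we add two modes with arcs to each other, with moves $w$ and $-w$, and with label sets $\{\sigma\}$ and $\{\sigma'\}$. These modes create a cycle exactly when $\lambda(v) = \sigma$ and $\lambda(v+w) = \sigma'$ for some $v$.

\begin{example}
Let $q = 2$ and use a single label. Take three modes with moves $e_{1}, e_{2}, -e_{1}$, arranged in a directed triangle, with a loop at each mode. No torus is admissible. An $m \times m$ square is admissible, because a walk either moves horizontally in one direction or gains height. The argument of Lemma \ref{lem:pigeon} below shows that no admissible patch has a boundary of smaller order than $\sqrt{|V|}$.
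\end{example}

\subsection{The Rule Associated with a Specification}\label{sec:rule}

Fix a specification. In the intended network, the nodes are grouped into cells of $B$ nodes, and the cells are grouped into sites of $h$ cells. A cell stores one data bit and possibly a tag, and the update never alters the tag. The label of a site is encoded in the order in which its cells read one another.

\medskip\noindent{\bf Ports.}
Let $h$ be a power of $2$ with $h \geq 7|\Sigma|(|Q|+1)$, and let $\mathbb{F}_{h}$ be the field of order $h$. Fix a surjection $\chi : \{3, \ldots, h-1\} \to \Sigma$. The set of \emph{ports} is
\[
P = \{1, \ldots, h-1\} \cup \big( (W \setminus \{0\}) \times \mathbb{F}_{h} \big),
\]
taken in some fixed order. Each port $\pi$ has a direction $\dir \pi \in W$ and a reverse $\bar{\pi}$. A port $l \in \{1, \ldots, h-1\}$ has direction $0$ and is its own reverse. A port $(w,a)$ has direction $w$ and reverse $(-w,a)$.

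\medskip\noindent{\bf Tags.}
We use the following symbols as \emph{tags}:
\begin{itemize}
\item the symbol $\star$;
\item $\tswap(\pi, \circ)$ for $\pi \in P$, whose \emph{partner} is $\tswap(\bar{\pi}, \circ)$;
\item $\tswap(\pi, w)$ for $\pi \in P$ and $w \in W$ with $w - \dir\pi \in W$, whose \emph{partner} is $\tswap(\bar{\pi}, w - \dir\pi)$;
\item $\tin(s)$ and $\twit(s)$ for $s \in Q$;
\item $\tout(s,s',l)$ for each arc $s \to s'$ and each $l \in \{3, \ldots, h-1\}$ with $\chi(l) \in \Sigma_{s}$.
\end{itemize}
Note that taking partners is an involution. Number the tags $1, \ldots, R$, and choose an odd integer $B \geq 6R+3$ so large that
\begin{equation}\label{eq:eps}
\varepsilon := 3^{q}h\,\big(2RB^{3R}2^{-B}\big)^{2} < 2^{-B-2}.
\end{equation}
A string $z \in \{0,1\}^{B}$ \emph{has tag number $i$} if its Hamming weight is $3i$ or $B - 3i$. It is \emph{constant} if its weight is $0$ or $B$, and it is \emph{idle} if it is neither tagged nor constant. Its \emph{value} $\val(z)$ is its majority bit. Complementing $z$ preserves its tag and reverses its value. We will repeatedly use the following observation:
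\begin{equation}\label{eq:gap}
\text{two different weights of non-idle strings differ by at least } 3 .
\end{equation}

\begin{definition}\label{def:rule}
The function $\varphi$ has $k = 3^{q}hB$ inputs, divided into blocks of $B$ inputs. There is one \emph{home block} and one block for each port. The first input of the home block is the \emph{key}. The output is the key plus a bit $\theta$ modulo $2$, where the \emph{flip} $\theta$ is defined as follows.
\begin{enumerate}
\item If the home block is constant, then $\theta = 1$.
\item Suppose that the home block has tag $\tswap(\pi,w)$, port $\pi$ has the partner tag, and either $w = \circ$ or some port of direction $w$ has tag $\star$. Then $\theta$ is the sum modulo $2$ of the values of the home block and port $\pi$. We say that the swap \emph{fires}.
\item Suppose that the home block has tag $\tin(s)$, port $1$ has a tag of the form $\tout(s,s',l)$, and port $2$ has tag $\twit(s)$. Then $\theta$ is the value of port $1$.
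\item Suppose that the home block has tag $\tout(s,s',l)$, port $l$ is the unique port of direction $0$ with tag $\twit(s)$, and some port of direction $w_{s}$ has tag $\tin(s')$. Then $\theta$ is the value of the first port of direction $w_{s}$ with that tag.
\item In all other cases, $\theta = 0$.
\end{enumerate}
In cases 3 and 4, the home block \emph{points to} the port whose value is used.
\end{definition}

Case 1 will create the cells, case 2 will arrange them in a patch, and cases 3 and 4 will detect cycles of the walk graph. Case 1 alone is the function $\varphi_{B}$ of (\ref{eq:phik}), which returns its first input unless all its inputs agree \cite[Section 3.3]{FSAC}. Cases 2--4 require both the home block and some port to be tagged. Hence $\varphi$ differs from $\varphi_{B}$, applied to the home block, on a fraction at most $\varepsilon$ of its domain.

\begin{proposition}
The function $\varphi$ is a rule, and it can be computed from the specification.
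\end{proposition}

\begin{proof}
All choices above are effective. Give the home block the tag $\tswap(\pi,\circ)$, and give port $\pi$ the partner tag and the opposite value. Then $\theta = 1$. Changing any input of these two blocks makes one of them idle by (\ref{eq:gap}), so that $\theta = 0$. Thus $\varphi$ depends on every input other than the key. Changing the key so that the weight of the home block goes from $1$ to $2$ keeps $\theta = 0$ and changes the output.
\end{proof}

\subsection{A General Lower Bound}\label{sec:lower}

Throughout this section, we fix a controllable $n$-node $k$-$k$-$\varphi$-BN with $d$ control nodes, where $\varphi$ is given by Definition \ref{def:rule}. Nothing else is assumed about its wiring. The constants in $O(d)$ depend only on the specification.

Apply Lemma \ref{lem:balance} with $r = B$, and call the resulting $n - O(d)$ gates \emph{good}. Two nodes are \emph{neighbours} if some gate reads both of them, and distances between nodes refer to this relation. A node has at most $k^{2}$ neighbours, so only $O(d)$ nodes lie within a fixed distance of a given set of $O(d)$ nodes.

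\begin{definition}
A \emph{cell} is a set $C$ of $B$ nodes, each of which is the key of a good gate with home block $C$.
\end{definition}

\begin{lemma}\label{lem:cells}
Distinct good gates have distinct keys, so distinct cells are disjoint. All but $O(d)$ nodes lie in cells.
\end{lemma}

\begin{proof}
In this proof, we write bits as $\pm 1$ and take the state to be uniform. A gate with key $i$ and home block $\beta$ agrees, with probability at least $1 - \varepsilon$, with the function $x_{i}(1 - 2E_{\beta})$, where $E_{\beta}$ is the indicator that $\bx_{\beta}$ is constant. Two distinct good gates are uncorrelated. Hence the product of the two corresponding functions has an expectation of absolute value at most $4\varepsilon < 2^{-B}$.

If the two keys were equal, this expectation would be at least $1 - 2^{3-B}$. So the keys are distinct, and all but $O(d)$ nodes are keys of good gates. For such a node $i$, let $\beta_{i}$ be the home block of the good gate with key $i$.

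Let $i \neq j$ be two such nodes with $\beta_{i} \cap \beta_{j} \neq \varnothing$. Put $\delta = |\beta_{i} \setminus \beta_{j}|$, and let $\eta \in \{0,1,2\}$ be the number of true statements among $j \in \beta_{i}$ and $i \in \beta_{j}$. Now $\mathbb{E}[x_{i}x_{j}E_{\beta_{i}}]$ equals $2^{1-B}$ if $j \in \beta_{i}$ and $0$ otherwise, while $\mathbb{E}[x_{i}x_{j}E_{\beta_{i}}E_{\beta_{j}}] = 2^{1-B-\delta}$. Therefore
\[
\mathbb{E}\big[x_{i}(1 - 2E_{\beta_{i}})\,x_{j}(1 - 2E_{\beta_{j}})\big] = 2^{2-B}\big(2^{1-\delta} - \eta\big),
\]
and so $|2^{1-\delta} - \eta| < 1/4$. It follows that
\begin{equation}\label{eq:eta}
\eta = 2 \iff \delta = 0, \qquad \eta = 1 \iff \delta = 1 .
\end{equation}
In particular,
\begin{equation}\label{eq:omit}
j \in \beta_{i} \text{ and } \beta_{j} \neq \beta_{i} \quad \Longrightarrow \quad \beta_{i} \setminus \beta_{j} = \{i\}.
\end{equation}

Suppose that all nodes within distance $2$ of $i$ are keys of good gates, which excludes only $O(d)$ nodes $i$. We claim that $\beta_{i}$ is a cell. If not, then by (\ref{eq:omit}) some $j \in \beta_{i}$ has $\beta_{j} = (\beta_{i} \setminus \{i\}) \cup \{i'\}$ with $i' \notin \beta_{i}$. Pick $l \in \beta_{i} \setminus \{i,j\}$. We have $l \in \beta_{j}$, and $j \in \beta_{l}$ by (\ref{eq:omit}). So $\beta_{l} = \beta_{j}$ by (\ref{eq:eta}). If $\beta_{i'} \neq \beta_{j}$, then (\ref{eq:omit}) says that $\beta_{j} \setminus \beta_{i'}$ equals both $\{j\}$ and $\{l\}$. Hence $\beta_{i'} = \beta_{j}$. But then the pair $i, i'$ has $\delta = 1$ and $\eta = 0$, contrary to (\ref{eq:eta}).
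\end{proof}

For a node $i$ in a cell, let $G(\bx)_{i}$ be the output of the good gate \emph{whose key is $i$}. Which node this gate updates plays no role in this section. By Lemma \ref{lem:onto}, every assignment $\by$ of bits to the union of the cells equals $G(\bx)$ for some state $\bx$. We call such an $\bx$ a \emph{preimage} of $\by$.

\begin{lemma}\label{lem:together}
For every cell $C$ and every state $\bx$, the string $G(\bx)_{C}$ is $\bx_{C}$ or its complement. Consequently, a preimage of $\by$ has the same tags as $\by$ on all cells, and it agrees with $\by$ on the cells where $\by$ is idle.
\end{lemma}

\begin{proof}
If $\bx_{C}$ is idle, then it is kept, and if it is constant, then it is complemented. So untagged strings lead to untagged strings. The $B$ gates with keys in $C$ form a balanced set, so $G(\bx)_{C}$ is untagged for exactly as many states as $\bx_{C}$ is. Thus tagged strings always lead to tagged strings.

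Suppose that, at some state, the gate with key $i \in C$ has flip $1$ and the gate with key $j \in C$ has flip $0$. Then $\bx_{C}$ is tagged, so it contains both bits. The ports of the $B$ gates are disjoint from $C$, so permuting the entries of $\bx_{C}$ changes none of their flips. Arrange first that $(x_{i},x_{j}) = (1,0)$, and then exchange these two entries. The outputs at $i$ and $j$ change from $(0,0)$ to $(1,1)$. We obtain two tagged strings whose weights differ by $2$, contrary to (\ref{eq:gap}).
\end{proof}

For each cell $C$, select one of its $B$ gates, and let $C[\pi]$ be the set of nodes which that gate reads at port $\pi$. We call these sets the ports of $C$. They are disjoint from each other and from $C$. By Lemma \ref{lem:together}, the selected gate determines whether the whole cell is complemented. In particular, when its swap fires, the new value of $C$ is the old value of $C[\pi]$.

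Call $C$ \emph{covered} if all its ports lie in the union of the cells.

\begin{lemma}\label{lem:ports}
Every port of a covered cell is a cell.
\end{lemma}

\begin{proof}
Suppose that $\Pi = C[\pi]$ is not a cell. Choose $\by_{C}$ with tag $\tswap(\pi,\circ)$ and value $1$, and choose $\by_{\Pi}$ with the partner tag and value $0$. Every cell which meets $\Pi$ differs from $C$ and has a node outside $\Pi$. By (\ref{eq:gap}), we can complete $\by$ so that all these cells are idle. A preimage $\bx$ of $\by$ then satisfies $\bx_{\Pi} = \by_{\Pi}$, and the swap fires at $C$. This gives $\val(\by_{C}) = \val(\bx_{\Pi}) = 0$, a contradiction.
\end{proof}

Call a covered cell \emph{regular} if all its ports are covered. For a covered cell $C$, let $N_{w}(C)$ be the set of its ports of direction $w$, together with $C$ itself if $w = 0$. The sets $N_{w}(C)$, $w \in W$, are disjoint, and each consists of $h$ cells.

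\begin{lemma}\label{lem:grid}
Let $C$ be a regular cell.
\begin{enumerate}
\item[(a)] For every port $\pi$, we have $C[\pi][\bar{\pi}] = C$.
\item[(b)] If $w, w', w+w' \in W$ and $C' \in N_{w}(C)$, then $N_{w'}(C') = N_{w+w'}(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C' = C[\pi]$. Suppose that $\by$ gives $C$ a tag $\tswap(\pi,\cdot)$ and value $1$, gives $C'$ the partner tag and value $0$, and has tags which make the swap fire at $C$. In a preimage $\bx$, we have $\val(\bx_{C'}) = \val(\by_{C}) = 1$. Thus $C'$ is complemented, and so the swap must also fire at $C'$.

For (a), use the tag $\tswap(\pi,\circ)$, and make all cells other than $C$ and $C'$ idle. Since the swap fires at $C'$, the cell $C'[\bar{\pi}]$ is tagged. It differs from $C'$, so it is $C$.

For (b), the case $C' = C$ is trivial, so let $C' = C[\pi]$ with $\dir\pi = w$. As both sets have $h$ elements, it suffices to show that each $C'' \in N_{w+w'}(C)$ lies in $N_{w'}(C')$. If $C'' = C'$, then $w' = 0$ and this is clear. If $C'' = C$, then $w' = -w$ and this follows from (a). Otherwise, use the tag $\tswap(\pi, w+w')$ at $C$, give $C''$ the tag $\star$, and make all cells other than $C, C', C''$ idle. The swap fires at $C$, and hence at $C'$, whose tag is $\tswap(\bar{\pi}, w')$. So some port of $C'$ of direction $w'$ has tag $\star$, and this port must be $C''$.
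\end{proof}

We can now extract a labelled patch from the network.

\begin{theorem}\label{thm:lower}
Let $\varphi$ be the rule of a specification. If an $n$-node $k$-$k$-$\varphi$-BN is controllable with $d$ control nodes, then there is an admissibly labelled patch $V$ with
\[
hB\,|V| \geq n - O(d) \qquad \text{and} \qquad |\partial V| = O(d).
\]
\end{theorem}

\begin{proof}
\emph{The patch.} Let $V$ be the family of those sets $N_{0}(C)$ which consist of regular cells only. By Lemma \ref{lem:grid}(b), all cells $C$ of a set $v \in V$ have the same $N_{w}(C)$, which we denote by $N_{w}(v)$. In particular, the members of $V$ are disjoint. Put $v + w = N_{w}(v)$ whenever $N_{w}(v) \in V$. Then (P1) is clear, and (P2) follows from Lemma \ref{lem:grid}(b).

Suppose that a cell $C$ and all its ports are regular. Each $N_{w}(C)$ equals $N_{0}(C')$ for any of its members $C'$, and so it belongs to $V$. Thus $N_{0}(C) \in V \setminus \partial V$. This applies to the cell of any node whose ball of radius $3$ lies in the union of the cells. Both estimates now follow from Lemma \ref{lem:cells}.

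\emph{The labels.} Let $v \in V$. By Lemma \ref{lem:grid}(a), the maps $C \mapsto C[l]$ for $1 \leq l \leq h-1$ are involutions of $v$ without fixed points. For $C \in v$, there is a unique $l(C)$ such that
\[
C[1][l(C)] = C[2].
\]
We have $l(C) \neq 1$ because $C[2] \neq C$, and $l(C) \neq 2$ because $C[1] \neq C$. Let $\lambda(v)$ be a most frequent value of $\chi(l(C))$ on $v$. It is attained by at least $h/|\Sigma| \geq 7|Q|$ cells.

Each cell of $v$ belongs to exactly three of the triples $(C, C[1], C[2])$, so each triple meets at most six others. We can therefore choose greedily $|Q|$ pairwise disjoint triples with $\chi(l(C)) = \lambda(v)$. Index them as $T(v,s)$, $s \in Q$.

\emph{Admissibility.} Suppose that the walk graph has a cycle with distinct vertices $(v_{1},s_{1}), \ldots, (v_{m},s_{m})$, where indices are taken modulo $m$. For each $j$, give the three cells of $T(v_{j},s_{j}) = (C, C[1], C[2])$ the respective tags
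\[
\tin(s_{j}), \qquad \tout(s_{j}, s_{j+1}, l(C)), \qquad \twit(s_{j}).
\]
The second tag exists because $\chi(l(C)) = \lambda(v_{j}) \in \Sigma_{s_{j}}$. Make all other cells idle. No tag is used twice within a site. By cases 3 and 4 of Definition \ref{def:rule}, the first cell of each triple points to the second, and the second points to the first cell of the next triple.

These $2m$ cells form a cycle, and the new value of each is the sum modulo $2$ of its old value and the old value of its successor. Hence the new values have an even sum. An assignment $\by$ with these tags and an odd sum of values on the $2m$ cells therefore has no preimage. This contradicts Lemma \ref{lem:onto}.
\end{proof}

\subsection{A Best-Case Upper Bound}\label{sec:upper}

For the converse, we wire the gates as intended and then use their outputs to shift the contents of the cells along one long cycle.

\begin{theorem}\label{thm:upper}
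Let $\varphi$ be the rule of a specification. Let $T$ be a non-empty finite disjoint union of tori $\mathbb{Z}_{m}^{q}$, each with $m \geq 3$. Suppose that $D \subseteq T$ and that $T \setminus D$ has an admissible labelling $\lambda$. Then, for every $n \geq hB|T| + k$,
\[
c_{\varphi}(n) \leq B + hB|D| + \big(n - hB|T|\big).
\]
\end{theorem}

\begin{proof}
\emph{The gates.} Extend $\lambda$ to $T$ arbitrarily. For $v \in T$, list the non-zero elements of $\mathbb{F}_{h}$ as $a_{v}(1), \ldots, a_{v}(h-1)$ in such a way that the index $l$ with $a_{v}(l) = a_{v}(1) + a_{v}(2)$ satisfies $\chi(l) = \lambda(v)$. Take a cell of $B$ nodes for each pair $(v,a) \in T \times \mathbb{F}_{h}$, and define its ports by
\[
(v,a)[l] = (v, a + a_{v}(l)), \qquad (v,a)[(w,a')] = (v+w, a+a').
\]
Since $m \geq 3$, a cell and its ports are distinct cells. Each map $C \mapsto C[\pi]$ is a permutation of the cells, with inverse $C \mapsto C[\bar{\pi}]$. For each node of each cell $C$, create a gate with that node as key, with home block $C$, and with these ports. Every node is then read by exactly $B(|P|+1) = k$ gates.

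Let $G(\bx)_{i}$ be the output of the gate with key $i$. The map $G$ keeps or complements each cell as a whole. Define $G'$ in the same way, except that cases 3 and 4 are switched off at the cells over $D$, so that those cells point nowhere.

\emph{The map $G'$ is a bijection.} From $G'(\bx)$, we can read off the tags and the constant cells of $\bx$. So we know which case applies at each cell, and it remains to recover the values. This is immediate in cases 1 and 5.

If a swap with tag $\tswap(\pi,w)$ fires at a cell $C$ over $v$, then the swap at $C[\pi]$ also fires and reads $C$. Indeed, when $w \neq \circ$, both side conditions say that some cell over $v+w$ has tag $\star$. So the two cells exchange their values, and both values can be recovered.

The remaining values can be recovered one after another, provided that the pointers form no cycle. Such a cycle would avoid $D$ and alternate between $\tin$ and $\tout$ tags. Let $C$ be a cell on it, lying over $v$, with tag $\tin(s)$. Then $C[1]$ has a tag $\tout(s,s',l)$ and $C[2]$ has tag $\twit(s)$. The cell $C[2]$ is a port of $C[1]$ of direction $0$, so case 4 forces $C[1][l] = C[2]$. Hence $\lambda(v) = \chi(l) \in \Sigma_{s}$. The next cell on the cycle lies over $v + w_{s}$ and has tag $\tin(s')$. We would thus obtain a closed walk in the walk graph of $T \setminus D$, contrary to admissibility.

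\emph{The network.} Enumerate the cells as $C_{1}, \ldots, C_{M}$, with indices modulo $M$. Let the gate whose key is the $j$-th node of $C_{i}$ update the $j$-th node of $C_{i+1}$. This is a $k$-$k$-$\varphi$-BN with $F = S \circ G$, where $S$ is the cyclic shift of the cells. Let $U$ consist of $C_{1}$ and of all $C_{i+1}$ such that $C_{i}$ lies over $D$. Then $|U| \leq B + hB|D|$.

For any vector $\mathbf{u}$ supported on $C_{1}$, the map
\[
\Phi_{\mathbf{u}}(\bx) = S(G'(\bx)) \oplus \mathbf{u}
\]
is a permutation of the states which agrees with $F$ outside $U$. So the step from $\bx$ to $\Phi_{\mathbf{u}}(\bx)$ can be realized by a control signal.

Fix an idle string $z$, and let $\mathbf{z}$ be the state in which every cell holds $z$. Starting from any state, choose $\mathbf{u}$ at each step so that $C_{1}$ receives $z$. Since $G'$ keeps idle cells, the state is $\mathbf{z}$ after $M$ steps. Each of these steps can be undone, because $\Phi_{\mathbf{u}}^{-1}$ is a positive power of $\Phi_{\mathbf{u}}$. Hence $\mathbf{z}$ can also be driven to every state, and any two states are joined in a positive number of steps.

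Finally, form a separate $k$-$k$-$\varphi$-BN on the other $n - hB|T| \geq k$ nodes. Control all of them, and give them their target values in the last step.
\end{proof}

\section{Growth Rates of the Number of Control Nodes}\label{sec:growth}

By Theorems \ref{thm:lower} and \ref{thm:upper}, it remains to design suitable specifications. Section \ref{sec:rational} answers the first question of Problem \ref{problem:main}, and Section \ref{sec:undecidable} answers the second.

\subsection{Rational Exponents}\label{sec:rational}

Write a rational $\alpha \in (0,1)$ as $1 - p/q$ with integers $1 \leq p < q$. Identify $\mathbb{Z}_{m}^{q}$ with $\{0, \ldots, m-1\}^{q}$, and let $D_{m}$ be the set of points with at least $p$ zero coordinates. Thus
\begin{equation}\label{eq:Dm}
|D_{m}| \leq \binom{q}{p} m^{q-p}.
\end{equation}
Label a point $u$ by the set of true statements among ``$u_{i} = 0$'', ``$u_{i} = u_{j}$'' and ``$u_{i} \leq u_{j}$'', where $i \neq j$. We call the labelled patches $\mathbb{Z}_{m}^{q} \setminus D_{m}$, $m \geq 3$, the \emph{models}.

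Let $\Sigma$ be the set of labels which occur in models. Our specification has two kinds of components.
\begin{enumerate}
\item We forbid every triple $(\sigma, w, \sigma')$ which occurs in no model.
\item For each $i \in \{1, \ldots, q\}$, we add a directed cycle $\Gamma_{i}$ of $2i-1$ modes, with a loop at each mode. Its moves, in cyclic order, are
\[
e_{1}, \ldots, e_{i-1}, e_{i}, -e_{i-1}, \ldots, -e_{1}.
\]
These modes allow exactly the labels which contain no statement of the form ``$u_{j} = 0$''.
\end{enumerate}

\begin{lemma}\label{lem:models}
Every model is admissible.
\end{lemma}

\begin{proof}
No forbidden triple occurs in a model. A walk in the modes of $\Gamma_{i}$ stays in the box $\{1, \ldots, m-1\}^{q}$, so the moves of a closed walk sum to zero in $\mathbb{Z}^{q}$. However, a closed walk either repeats a single mode or visits all modes of $\Gamma_{i}$. In the first case the sum is a non-zero multiple of a unit vector, and in the second case its $i$-th coordinate is positive.
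\end{proof}

For the next two lemmas, let $V$ be any admissibly labelled patch, with $N = |V| \geq 1$. Let $H_{i}$, $E_{ij}$ and $L_{ij}$ be the sets of sites whose labels contain ``$u_{i} = 0$'', ``$u_{i} = u_{j}$'' and ``$u_{i} \leq u_{j}$'', respectively. The following statements hold in the models, and each involves only one site or one move. Hence they hold in $V$, for $i \neq j$, whenever the move involved is defined.
\begin{enumerate}
\item[(R1)] If $v \in H_{i}$, then $v \pm e_{j} \in H_{i}$.
\item[(R2)] $H_{i} \subseteq L_{ij}$ and $H_{i} \cap E_{ij} \subseteq H_{j}$.
\item[(R3)] If $v \in L_{ij} \setminus E_{ij}$, then $v + e_{i} \in L_{ij} \setminus H_{i}$.
\item[(R4)] If $v \in E_{ij}$, then $v + (-e_{i} - e_{j}) \in E_{ij}$.
\item[(R5)] No site lies in $p$ of the sets $H_{1}, \ldots, H_{q}$.
\end{enumerate}
Put $H_{I} = \bigcap_{i \in I} H_{i}$, with $H_{\varnothing} = V$, and define
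\[
\xi_{r} = 1 + |\partial V| + \max_{|I| = r} |H_{I}| \qquad (0 \leq r \leq p).
\]
This sequence is non-increasing. Moreover, $N \leq \xi_{0} \leq 3N$, and $\xi_{p} = 1 + |\partial V|$ by (R5). We first bound $\xi_{1}$ from below, and then show that the sequence is log-convex up to a constant factor.

\begin{lemma}\label{lem:pigeon}
$\xi_{1} \geq N^{1-1/q}/(8q^{2})$.
\end{lemma}

\begin{proof}
Let $Z = \partial V \cup H_{1} \cup \cdots \cup H_{q}$ and $K = \lfloor (2N)^{1/q} \rfloor + 1$. Since $|Z| \leq q\xi_{1}$ and $qK + 1 \leq 4qN^{1/q}$, it suffices to prove that $(qK+1)|Z| > N/2$. Assume the contrary.

For $t \in \{1, \ldots, K\}^{q}$, the \emph{$t$-walk} from a site makes $t_{1}$ moves $e_{1}$, then $t_{2}$ moves $e_{2}$, and so on. It can be continued as long as it avoids $Z$. Fix $t$. Since the moves are injective, at most $|Z|$ starting sites have a $t$-walk which first meets $Z$ at a given step. So the $t$-walks from at least $N/2$ sites avoid $Z$ entirely.

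By averaging, there is a site $v$ whose $t$-walk avoids $Z$ for at least $K^{q}/2 > N$ vectors $t$. Two of these vectors, $t \neq t'$, lead to the same site. Let $i$ be the largest index at which they differ, say with $t_{i} > t'_{i}$. By injectivity, we may cancel the common final moves. Thus the $t$-walk, after $t_{i} - t'_{i}$ of its moves $e_{i}$, is at the site where the $t'$-walk begins its moves $e_{i}$.

Follow the $t$-walk from $v$ to that site, and return to $v$ along the $t'$-walk. The moves form non-empty runs of $e_{1}, \ldots, e_{i}, -e_{i-1}, \ldots, -e_{1}$, and no site of $Z$ is visited. This is a closed walk in the walk graph, in the modes of $\Gamma_{i}$, which contradicts admissibility.
\end{proof}

\begin{lemma}\label{lem:convex}
For $0 \leq r \leq p-2$, we have $\xi_{r+1}^{2} \leq 16\,\xi_{r}\,\xi_{r+2}$.
\end{lemma}

\begin{proof}
Let $|I| = r$, and let $i, j \notin I$ be distinct. Call the sites of $H_{I \cup \{i\}}$ \emph{starts}. The \emph{row} of a start $v$ is the sequence $v_{0} = v$, $v_{t+1} = v_{t} + e_{i}$, stopped at its first site in $E_{ij} \cup \partial V$. By (R2) and (R3), no site of the row after $v_{0}$ lies in $H_{i}$. Since the move $e_{i}$ is injective, a row does not repeat a site, and the rows of different starts are disjoint. Thus each row has a last site $v_{\ell(v)}$. By (R1), all rows lie in $H_{I}$.

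Call a start \emph{terminal} if its row ends in $\partial V$ or if $\ell(v) = 0$. By (R2) and the disjointness of the rows, the number of terminal starts is at most
\[
|\partial V| + |H_{I \cup \{i,j\}}| \leq \xi_{r+2}.
\]

Let $v$ be a start which is not terminal, and put $\ell = \ell(v) \geq 1$. Its row avoids $\partial V$, so all the sites $v'_{t} = v_{t} - e_{j}$ are defined. By (R1), $v'_{0}$ is a start. By (P2), we have $v'_{t+1} = v'_{t} + e_{i}$ and $v'_{\ell-1} = v_{\ell} + (-e_{i} - e_{j})$. The latter site lies in $E_{ij}$ by (R4). Hence
\[
\ell(v - e_{j}) < \ell(v).
\]

Let $M$ be a positive integer. A start with $\ell(v) < M$ reaches a terminal start after fewer than $M$ moves $-e_{j}$. By injectivity, there are at most $M\xi_{r+2}$ such starts. There are at most $|H_{I}|/M$ other starts, because their rows are disjoint subsets of $H_{I}$ with more than $M$ sites each. Maximizing over $I$ and $i$, and adding $1 + |\partial V| \leq \xi_{r+2}$, we obtain
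\[
\xi_{r+1} \leq (M+1)\,\xi_{r+2} + \xi_{r}/M .
\]
Since $\xi_{r} \geq \xi_{r+2}$, the choice $M = \big\lceil \sqrt{\xi_{r}/\xi_{r+2}}\, \big\rceil$ gives $\xi_{r+1} \leq 4\sqrt{\xi_{r}\xi_{r+2}}$.
\end{proof}

\begin{theorem}\label{thm:rational}
For every rational $\alpha \in (0,1)$, there exist an integer $k$ and a rule $\varphi : \{0,1\}^{k} \to \{0,1\}$ such that $c_{\varphi}(n) = \Theta(n^{\alpha})$ as $n \to \infty$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the rule of the specification above.

\emph{Lower bound.} In an admissibly labelled patch with $N \geq 1$ sites, Lemma \ref{lem:convex} gives $\xi_{r+1}/\xi_{r} \geq 16^{-r}\xi_{1}/\xi_{0}$ for $0 \leq r \leq p-1$. Multiplying these inequalities and applying Lemma \ref{lem:pigeon}, we get
\begin{equation}\label{eq:iso}
1 + |\partial V| = \xi_{p} \geq 16^{-p(p-1)/2}\,\xi_{0}\left(\frac{\xi_{1}}{\xi_{0}}\right)^{p} = \Omega\big(N^{1-p/q}\big).
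\end{equation}
Let $d = c_{\varphi}(n)$, and take the patch given by Theorem \ref{thm:lower}. Either $d = \Omega(n)$, or $N \geq n/(2hB)$. In the second case, (\ref{eq:iso}) and $|\partial V| = O(d)$ give $d = \Omega(n^{\alpha})$.

\emph{Upper bound.} By Hilbert's solution of Waring's problem \cite{Hilbert}, there is a number $g$, depending only on $q$, such that every positive integer is a sum of at most $g$ positive $q$-th powers. Write $\lfloor (n-k)/(hB) \rfloor$ in this way. Let $T$ be the disjoint union of one torus $\mathbb{Z}_{m}^{q}$ for each term $m^{q}$ with $m \geq 3$, and let $D$ be the union of the corresponding sets $D_{m}$. For large $n$, the set $T$ is non-empty and $k \leq n - hB|T| = O(1)$. The patch $T \setminus D$ is admissible by Lemma \ref{lem:models}, and $|D| = O(n^{1-p/q})$ by (\ref{eq:Dm}). Theorem \ref{thm:upper} gives $c_{\varphi}(n) = O(n^{\alpha})$.
\end{proof}

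\subsection{Undecidability}\label{sec:undecidable}

A Wang tile is a unit square with coloured sides. A tiling by a finite set of Wang tiles places a translate of one of them at each point of $\mathbb{Z}^{2}$, so that adjacent sides have equal colours. We use the following theorem.

\begin{theorem}[Gurevich and Koryakov \cite{GK}]\label{thm:GK}
There is no decidable family of finite Wang tile sets which contains every set admitting a doubly periodic tiling and contains no set admitting no tiling.
\end{theorem}

\begin{theorem}\label{thm:undecidable}
Let rules, of arbitrary arity, be given by their truth tables. There is no decidable set of rules which contains every $\varphi$ with bounded $c_{\varphi}$ and contains no $\varphi$ with linear $c_{\varphi}$. In particular, both properties are undecidable.
\end{theorem}

\begin{proof}
Given a non-empty tile set $\Sigma$, take the specification with $q = 2$ which forbids the triples $(\sigma, e_{1}, \sigma')$ and $(\sigma, e_{2}, \sigma')$ whose adjacent sides differ in colour. Compute its rule $\varphi$.

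Suppose that $\Sigma$ admits a doubly periodic tiling. Then some torus $\mathbb{Z}_{m}^{2}$ with $m \geq 3$ has an admissible labelling. Apply Theorem \ref{thm:upper} to $\lfloor (n-k)/(hBm^{2}) \rfloor$ copies of this torus, with $D = \varnothing$. For all large $n$, we get $c_{\varphi}(n) \leq B + k + hBm^{2}$. So $c_{\varphi}$ is bounded.

Suppose that $\Sigma$ admits no tiling. By compactness, some square $\{0, \ldots, \rho\}^{2}$ cannot be tiled. Let $V$ be an admissibly labelled patch, and suppose that no boundary site can be reached from a site $v$ in at most $2\rho$ moves. For $0 \leq i,j \leq \rho$, let $v_{ij}$ be the site reached from $v$ by $i$ moves $e_{1}$ followed by $j$ moves $e_{2}$. These moves commute by (P2), so the labels $\lambda(v_{ij})$ tile the square, which is impossible. Hence every site is within $2\rho$ moves of the boundary, and $|V| \leq 9^{2\rho}|\partial V|$. Theorem \ref{thm:lower} now gives $n = O(d)$ for every controllable $n$-node $k$-$k$-$\varphi$-BN with $d$ control nodes. So $c_{\varphi}$ is linear.

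A decidable set of rules as in the statement would therefore contradict Theorem \ref{thm:GK}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the bounded and linear behaviours found in \cite{FSAC,FWC} are not the only ones. Even when all nodes share one rule and the wiring is chosen optimally among the regular ones, the number of control nodes can have order $n^{\alpha}$ for any rational $\alpha \in (0,1)$. Moreover, no algorithm can classify all rules as bounded, linear or neither. Classifications remain possible for restricted families of rules, as Theorem \ref{thm:linear} illustrates.

We leave three questions open. Firstly, we do not know whether a threshold function can have a best-case number of control nodes which is neither bounded nor linear. Secondly, our rules have very many inputs, and it would be interesting to find the least arity at which intermediate growth occurs. Thirdly, we have not described all possible growth rates. Theorems \ref{thm:lower} and \ref{thm:upper} offer a way to look for others, such as $\log n$ or irrational powers of $n$, by working with labelled grids alone.

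\end{document}
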